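# Exact Trajectory Generation Through a Single Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning (RL) needs fresh trajectories after each update of the control policy. For linear systems, Cui, Huang, Yang and Zhang showed that these trajectories can be computed exactly from one historical record by solving a linear equation. Their proof compares the null spaces of two data matrices. For output feedback, it also constructs a transition model for an extended state.

This paper gives a shorter proof. Any recorded trajectory is already a run of the new policy, provided that the difference between the recorded action and the feedback action is taken as the exploration noise. The Hankel matrix therefore factors through the coefficient matrix of the generating equation. Existence, uniqueness and exactness of the generated trajectory all follow from this factorization. The argument covers both state and output feedback under the original rank condition, and it uses only elementary linear algebra.

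## 1. Introduction

Policy gradient methods average over trajectories of the current policy, and collecting these trajectories on a physical system is costly. Cui et al. (2022) avoid this cost for linear systems. They arrange past measurements in a Hankel matrix $\mathcal H$, form a matrix $\mathbf G_\theta$ from $\mathcal H$ and the feedback gain $\theta$, and solve a linear equation with coefficient matrix $\mathbf G_\theta$. Their main theorem states that, under a rank condition, a solution $\mathbf g$ exists and $\mathcal H\mathbf g$ is the true closed-loop trajectory, whichever solution is chosen. A closely related problem, closed-loop data-driven simulation, was solved earlier by Markovsky (2010).

We know of two routes to this theorem. Cui et al. prove by two inclusions that $\mathbf G_\theta$ and $\mathcal H$ have the same null space. They then obtain existence by rank–nullity and uniqueness by contradiction. For output feedback, they first eliminate the hidden state to get an input-output recursion.

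The second route is the standard one in data-driven simulation (Markovsky and Rapisarda, 2008). It starts from the fundamental lemma, which identifies the column space of $\mathcal H$ with the space of all trajectories (Willems et al., 2005; Markovsky and Dörfler, 2023). One inclusion of that lemma supplies a coefficient vector for the desired trajectory, and one checks that it solves the equation. The other inclusion, together with uniqueness of the system response, shows that every solution gives that trajectory. This route is short once the lemma is available, but it still needs the lemma and a separate argument in each direction.

Both routes study the linear combinations of the data. We instead ask about a single column: *which exploration noise would have made the new policy produce this recorded trajectory?*

The answer is the recorded action minus the feedback action, and these differences are exactly what $\mathbf G_\theta$ stores. This gives
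$$\mathcal H=\mathbf M_\theta\mathbf G_\theta,$$
where $\mathbf M_\theta$ is the closed-loop response map.

The ingredients of this identity are known. Splitting a recorded action into a target feedback and a remainder is the basic device of off-policy learning for linear systems (Jiang and Jiang, 2012; Kiumarsi et al., 2017). For state feedback with $\theta=0$, the identity is the open-loop factorization in De Persis and Tesi (2020, Eq. (4)), which Cui et al. also recall. Closed-loop response maps have been expressed through data by Xue and Matni (2020) and Furieri et al. (2021), using the fundamental lemma. What we add is the observation that factoring in closed loop proves the whole theorem at once. The contributions are as follows:

1) Theorem 1 proves the state-feedback theorem of Cui et al. (2022, Section 3.2) from the factorization and the inequality $\operatorname{rank}(\mathbf M\mathbf G)\le\operatorname{rank}(\mathbf G)$. It uses neither the fundamental lemma nor a comparison of null spaces.

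2) Theorem 2 proves their output-feedback theorem (Section 4.2) by the same argument, without a transition model for the extended state. It also determines exactly which right-hand sides admit a solution.

## 2. Preliminaries and problem formulation

### 2.1 Notations

Semicolons denote vertical stacking, $\otimes$ is the Kronecker product, and $\operatorname{im}$ is the column space. For a signal $\mathbf v$, write $\mathbf v_{[a,b]}=[\mathbf v(a);\dots;\mathbf v(b)]$, which is empty if $b<a$.

### 2.2 Problem formulation

The plant is
$$\mathbf x(k+1)=\mathbf A\mathbf x(k)+\mathbf B\mathbf u(k),\qquad \mathbf y(k)=\mathbf C\mathbf x(k),\tag{1}$$
with $\mathbf x\in\mathbb R^n$, $\mathbf u\in\mathbb R^m$ and $\mathbf y\in\mathbb R^q$. A gain $\theta\in\mathbb R^{m\times q}$ defines the policy
$$\mathbf u(k)=\theta\,\mathbf y(k)+\mathbf w(k),\tag{2}$$
where $\mathbf w(k)$ is the perturbation used for exploration.

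The data are $L$ samples $(\mathbf u_d,\mathbf y_d)$ of (1), recorded under arbitrary actions. For a horizon $T\le L$, the Hankel matrix $\mathcal H=[\mathcal H_u;\mathcal H_y]$ has the columns
$$[\mathbf u_{d,[j,j+T-1]};\ \mathbf y_{d,[j,j+T-1]}],\qquad j=0,\dots,L-T.$$
Within each column we number the times $0,\dots,T-1$. The block rows for times $a,\dots,b$ are written $\mathcal H_u^{a:b}$ and $\mathcal H_y^{a:b}$.

Given $\theta$, an initial condition and the perturbations, the task is to find $\mathbf g$ such that $\mathcal H\mathbf g$ is the resulting trajectory of (1)–(2). The matrices $\mathbf A,\mathbf B,\mathbf C$ may not be used to compute $\mathbf g$.

## 3. Exact Generation for State-Feedback Control

This section treats $\mathbf C=\mathbf I_n$, so that $\mathbf y=\mathbf x$. We write $\mathcal H_x$ for $\mathcal H_y$ and $\mathcal H_x^0$ for its first block row.

### 3.1 Rollouts of the policy

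Let $\mathbf z=[\mathbf w_{[0,T-1]};\mathbf x(0)]\in\mathbb R^{n+Tm}$. Running (1)–(2) from $\mathbf x(0)$ with these perturbations produces a trajectory $[\mathbf u_{[0,T-1]};\mathbf x_{[0,T-1]}]$, which we call the *rollout* of $\mathbf z$. Each step of the recursion is linear, so the rollout equals $\mathbf M_\theta\mathbf z$ for a matrix $\mathbf M_\theta$. The proof does not need its entries.

### 3.2 Trajectory generation

The generating equation of Cui et al. is
$$\mathbf G_\theta\,\mathbf g=\mathbf z,\qquad 
\mathbf G_\theta:=\begin{bmatrix}\mathcal H_u-(\mathbf I_T\otimes\theta)\mathcal H_x\\ \mathcal H_x^0\end{bmatrix}.\tag{3}$$

**Theorem 1** (Cui et al., 2022). *Suppose $\operatorname{rank}(\mathcal H)=n+Tm$. For every $\theta$ and $\mathbf z$, equation (3) has a solution. For every solution $\mathbf g$, the vector $\mathcal H\mathbf g$ is the rollout of $\mathbf z$.*

In particular, all solutions generate the same trajectory. The proof checks that each column of $\mathcal H$ is the rollout of the matching column of $\mathbf G_\theta$.

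**Proof.** Let $[\mathbf u;\mathbf x]$ be a column of $\mathcal H$. The matching column of $\mathbf G_\theta$ is $[\mathbf w;\mathbf x(0)]$, with $\mathbf w(k)=\mathbf u(k)-\theta\mathbf x(k)$. Its rollout starts at $\mathbf x(0)$. If the rollout is at $\mathbf x(k)$ at time $k$, it applies $\theta\mathbf x(k)+\mathbf w(k)=\mathbf u(k)$ and so moves to $\mathbf x(k+1)$. The rollout is therefore $[\mathbf u;\mathbf x]$, which proves
$$\mathcal H=\mathbf M_\theta\mathbf G_\theta.\tag{4}$$
Hence $\operatorname{rank}(\mathbf G_\theta)\ge\operatorname{rank}(\mathcal H)=n+Tm$. This is the number of rows of $\mathbf G_\theta$, so (3) is solvable. Every solution satisfies $\mathcal H\mathbf g=\mathbf M_\theta\mathbf G_\theta\mathbf g=\mathbf M_\theta\mathbf z$. ∎

### 3.3 Algorithm

Since $\mathbf G_\theta$ has full row rank, the vector
$$\mathbf g^*=\mathbf G_\theta^\top(\mathbf G_\theta\mathbf G_\theta^\top)^{-1}\mathbf z$$
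used in the algorithm of Cui et al. is well defined and solves (3). Thus $\mathcal H\mathbf g^*=\mathbf M_\theta\mathbf z$ for every $\mathbf z$. If $\mathbf z$ is drawn from any distribution, the generated trajectory and the true trajectory agree draw by draw, and so they have the same law.

## 4. Exact Generation for Output-Feedback Control

When the state is hidden, the initial condition is a short window of measurements. The proof changes in one respect: the possible right-hand sides now form a subspace, which need not be the whole space.

### 4.1 Rollouts from an extended state

As in Cui et al., let $1\le T_0\le T$ be at least the lag of the system. This means that
$$\mathcal O:=[\mathbf C;\mathbf C\mathbf A;\dots;\mathbf C\mathbf A^{T_0-1}]$$
has rank $n$. An *extended state* is a vector $\mathcal X=[\mathbf y_{[0,T_0-1]};\mathbf u_{[0,T_0-2]}]$ taken from some run of (1). The policy acts from time $T_0-1$ onward. Define
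$$\mathcal V:=\big\{\,\mathbf R=[\mathbf w_{[T_0-1,T-1]};\mathcal X]\ :\ \mathbf w\text{ arbitrary},\ \mathcal X\text{ an extended state}\,\big\}.$$

By (1), the set $\mathcal V$ is the image of the linear map
$$[\mathbf w_{[T_0-1,T-1]};\ \mathbf u_{[0,T_0-2]};\ \mathbf x(0)]\in\mathbb R^{n+Tm}\ \longmapsto\ \mathbf R.$$
This map is injective. Indeed, if $\mathbf R=0$, then the perturbations and the initial actions vanish, so $\mathcal O\mathbf x(0)=\mathbf y_{[0,T_0-1]}=0$ and $\mathbf x(0)=0$. Hence $\dim\mathcal V=n+Tm$, and each $\mathbf R\in\mathcal V$ determines $\mathbf x(0)$ linearly.

The *rollout* of $\mathbf R$ is the trajectory $[\mathbf u_{[0,T-1]};\mathbf y_{[0,T-1]}]$ that starts from this $\mathbf x(0)$, applies the actions listed in $\mathcal X$, and then follows (2). It is a linear function of $\mathbf R\in\mathcal V$, which we again denote by $\mathbf M_\theta\mathbf R$.

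### 4.2 Trajectory generation

The generating equation is now
$$\mathbf G_\theta\,\mathbf g=\mathbf R,\qquad
\mathbf G_\theta:=\begin{bmatrix}\mathcal H_u^{T_0-1:T-1}-(\mathbf I_{T-T_0+1}\otimes\theta)\,\mathcal H_y^{T_0-1:T-1}\\ \mathcal H_y^{0:T_0-1}\\ \mathcal H_u^{0:T_0-2}\end{bmatrix}.\tag{5}$$
(Cui et al. print $\mathbf I_{T-T_0}$ here, but the number of blocks is $T-T_0+1$.)

**Theorem 2** (Cui et al., 2022). *Suppose $\operatorname{rank}(\mathcal H)=n+Tm$. For every $\theta$, every extended state and every sequence of perturbations, equation (5) has a solution. For every solution $\mathbf g$, the vector $\mathcal H\mathbf g$ is the rollout of $\mathbf R$.*

The proof is that of Theorem 1, with $\mathcal V$ in place of $\mathbb R^{n+Tm}$.

**Proof.** Let $[\mathbf u;\mathbf y]$ be a column of $\mathcal H$, with hidden states $\mathbf x(k)$. The matching column of $\mathbf G_\theta$ consists of the perturbations $\mathbf w(k)=\mathbf u(k)-\theta\mathbf y(k)$ for $k\ge T_0-1$, followed by the extended state of $[\mathbf u;\mathbf y]$. It therefore lies in $\mathcal V$, and its rollout starts at $\mathbf x(0)$.

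If the rollout is at $\mathbf x(k)$ at time $k$, it outputs $\mathbf y(k)$ and applies $\mathbf u(k)$, either as an action listed in the extended state or as $\theta\mathbf y(k)+\mathbf w(k)$. It then moves to $\mathbf x(k+1)$. The rollout is therefore $[\mathbf u;\mathbf y]$, which proves
$$\operatorname{im}\mathbf G_\theta\subseteq\mathcal V,\qquad \mathcal H=\mathbf M_\theta\mathbf G_\theta.\tag{6}$$
Hence $\operatorname{rank}(\mathbf G_\theta)\ge\operatorname{rank}(\mathcal H)=\dim\mathcal V$, so $\operatorname{im}\mathbf G_\theta=\mathcal V$ and (5) is solvable. Every solution satisfies $\mathcal H\mathbf g=\mathbf M_\theta\mathbf G_\theta\mathbf g=\mathbf M_\theta\mathbf R$. ∎

The equality $\operatorname{im}\mathbf G_\theta=\mathcal V$ also shows that (5) is solvable *only* when $\mathcal X$ comes from a run of the plant. This is the setting of Cui et al., whose algorithm draws $\mathcal X$ from recorded data. Their existence argument compares dimensions, and the inclusion in (6) is what makes such a comparison conclusive.

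The rank condition cannot be weakened. Statement (6) was proved without it, and the rows of $\mathbf G_\theta$ are linear combinations of the rows of $\mathcal H$. So the two matrices always have the same rank, and (5) is solvable for all $\mathbf R\in\mathcal V$ exactly when $\operatorname{rank}(\mathcal H)=n+Tm$.

### 4.3 Algorithm

Write $\mathbf G_\theta\mathbf G_\theta^\top=\mathbf P\boldsymbol\Lambda\mathbf P^\top$, where $\mathbf P$ has orthonormal columns and $\boldsymbol\Lambda$ is the diagonal matrix of nonzero eigenvalues. The algorithm of Cui et al. uses
$$\mathbf g^*=\mathbf G_\theta^\top\mathbf P\boldsymbol\Lambda^{-1}\mathbf P^\top\mathbf R.$$
The matrix $\mathbf P\mathbf P^\top$ is the orthogonal projector onto $\operatorname{im}(\mathbf G_\theta\mathbf G_\theta^\top)=\operatorname{im}\mathbf G_\theta=\mathcal V$. Thus $\mathbf G_\theta\mathbf g^*=\mathbf P\mathbf P^\top\mathbf R=\mathbf R$, and Theorem 2 gives $\mathcal H\mathbf g^*=\mathbf M_\theta\mathbf R$. As in Section 3.3, the generated and true trajectories have the same law for any distribution of $\mathbf R$ on $\mathcal V$.

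## 5. Examples

We close with two illustrations that can be checked by hand. The proofs do not depend on them.

**State feedback for an integrator.** Take $x(k+1)=x(k)+u(k)$ and $T=2$, with data $u_d=(0,0,1,0)$ and $x_d=(1,1,1,2)$. Then $\operatorname{rank}(\mathcal H)=3=n+Tm$, and (4) reads
$$
\underbrace{\begin{bmatrix}0&0&1\\0&1&0\\1&1&1\\1&1&2\end{bmatrix}}_{\mathcal H}
=
\underbrace{\begin{bmatrix}1&0&\theta\\ \theta&1&\theta(1+\theta)\\0&0&1\\1&0&1+\theta\end{bmatrix}}_{\mathbf M_\theta}
\underbrace{\begin{bmatrix}-\theta&-\theta&1-\theta\\-\theta&1-\theta&-2\theta\\1&1&1\end{bmatrix}}_{\mathbf G_\theta}.
$$
The left side does not depend on $\theta$. Its rank forces $\mathbf G_\theta$ to be invertible for every gain, stabilizing or not.

**Output feedback for a shift register.** Take $\mathbf x(k+1)=[x_2(k);x_3(k);u(k)]$ and $\mathbf y=[x_1;x_2]$, with $T_0=2$ equal to the lag. A vector $[\mathbf y(0);\mathbf y(1);u(0)]$ is an extended state exactly when $y_1(1)=y_2(0)$. Thus $\mathcal V$ is a hyperplane in $\mathbb R^{T+4}$. Correspondingly, $\mathbf G_\theta$ has two equal rows, and no amount of data gives it full row rank.

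## 6. Conclusions

The trajectory generation theorems of Cui et al. follow from the identity $\mathcal H=\mathbf M_\theta\mathbf G_\theta$, which says that the recorded trajectories are rollouts of every linear policy. Taking ranks shows that the generating equation is solvable. Multiplying by a solution shows that the generated trajectory is the true one. Stabilizability is never used, and observability enters only to ensure that an extended state determines the initial state.
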